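# A Uniform Edge Sample Is Exponentially Close to a Spectral Sparsifier

Claude

*Autonomous unpublished manuscript*

## Abstract

On a well-conditioned graph, uniform edge sampling preserves the Laplacian on its top $(n-k)$-dimensional eigenspace once about $n\log n$ edges are drawn. With $O(n)$ edges it can fail. We ask how far it is from succeeding: how many edges must be inserted or deleted to turn the sample into a sparsifier with the same uniform weights? Suppose the sampling rate $p$ is $D$ times the largest rank-$(n-k)$ effective resistance, and let $h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$. We couple the sample with a subgraph that is always a $(1\pm\varepsilon)$ sparsifier on this eigenspace, so that every edge is edited with probability at most
$$p\,\varepsilon\exp\big(-h(\varepsilon)D+5\varepsilon\sqrt D\big),$$
provided the exponent is not positive. The bound does not depend on $n$, and it is optimal up to the $O(\varepsilon\sqrt D)$ term. A repair with a comparable number of edits can be computed in polynomial time. The result follows from a coupling form of the matrix Chernoff bound for arbitrary rank-one matrices, so it also covers effective resistance sampling without the logarithmic factor.

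## 1 Introduction

Spectral clustering reads the communities of a graph from the bottom $k$ eigenvectors of its Laplacian. Sparsifying the graph makes these eigenvectors cheaper to compute, and the simplest way to sparsify is to keep every edge with the same probability.

He, Drineas and Khanna [1] analyze this scheme on well-clustered graphs. Their central estimate says that $O(\kappa^2n\log n/\varepsilon^2)$ uniformly sampled edges preserve the Laplacian on its top $n-k$ eigenvectors, where $\kappa=\lambda_n/\lambda_{k+1}$. One factor of $\kappa$ can be saved by a routine use of the matrix Chernoff bound. The logarithm cannot be removed: in a linear-size sample of a dense regular graph, a constant fraction of the vertices receive the wrong degree.

Equally weighted sparsifiers with $O(\kappa n/\varepsilon^2)$ edges nevertheless exist, by the solution of the Kadison–Singer problem [7, 8]. That theorem does not say whether any of them resembles the sample we drew. This leads to our question:

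*How many edges of a uniform sample must be changed to make it a sparsifier?*

Counting bad eigenvalues does not answer this. If a subgraph omits all edges between two halves of a clique, it has essentially one bad direction, and yet many insertions are needed to fix it. We show that random samples rarely fail in this way.

**Theorem 1.1** (Informal restatement of Theorem 4.1). *Let $t\ge3200$, and keep each edge with probability $p=t/(\varepsilon^2\lambda_{k+1})\le1$, so that the expected sample size is at most $t\kappa n/(2\varepsilon^2)$. The sample can be made into an equally weighted $(1\pm\varepsilon)$ sparsifier of the top $(n-k)$-dimensional eigenspace by edits whose expected number is at most $\varepsilon e^{-t/8}$ times the expected sample size.*

The edits are also spread evenly. The same fraction bounds the expected change at each vertex, inside each cluster and across each cut. The factor $\log n$ is needed only to make this fraction so small that no edit remains.

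**Technical Contributions.**

- *A repair theorem with the optimal exponent.* We determine the worst-case probability with which an edge must be edited, up to a lower-order term in the exponent (Theorems 4.1 and 5.1). The repaired graph preserves the cluster structure (Corollary 4.2), and a repair can be computed in polynomial time (Theorem 4.3).

- *Matrix Chernoff as a coupling.* An independent sample of rank-one matrices can be coupled with a selection that always has small deviation. The chance of changing any one coordinate, relative to its sampling probability, is essentially a scalar Chernoff tail (Theorem 4.7).

- *An exponential barrier on polynomial roots.* We apply the function $-\log(1-e^x)$ to the roots of an expected characteristic polynomial. Its exponential tail gives the Chernoff exponent, and its singularity enforces the spectral bound. Subtracting a truncated copy removes the dependence on dimension.

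## 2 Related Work

**Clusterable Graphs and Uniform Sampling.** The structure theorem of Peng, Sun and Zanetti [2], sharpened by Macgregor and Sun [3], relates the bottom eigenvectors to the cluster indicators. We take rank-$(n-k)$ resistances and sparsification on the top eigenspace from [1]. Analyses by matrix concentration [1, 4, 5] show that no edit is needed when the oversampling factor $D$ is of order $\varepsilon^{-2}\log n$. They give no edit bound for constant $D$.

**Linear-Size Sparsifiers.** Batson, Spielman and Srivastava [6] construct weighted sparsifiers of linear size. Marcus, Spielman and Srivastava [7] and Kyng, Luh and Song [8] allow prescribed weights; see Lau and Zhou [9] for applications to unweighted sparsifiers. Polynomial-time Kadison–Singer algorithms have recently appeared [10, 11, 12]. These results construct a good subgraph without reference to a given random sample. We use the real-rootedness theorem of [7], a root bound from [8] and, for the running time only, the algorithm of [10].

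**Repairing Random Matrices.** Feige and Ofek [13] and Le, Levina and Vershynin [14] restore concentration of sparse random graphs by modifying the edges at a few vertices. Their estimates are additive and use the independent entries of the adjacency matrix. Reis and Rothvoss [15] show that a Gaussian coefficient vector is close to a fractional one of small spectral norm, with a polynomial trade-off between distance and norm.

The closest result we know is the Boolean small-ball inequality of Akbas and Sra [16, Corollary 4.5], which also uses a determinantal barrier. Write $y=\varepsilon\sqrt D$. For $p=1/2$ in dimension $d$, and $y$ above a constant, it shows that the sample succeeds with probability at least $\exp(-O(d/y^2))$. Concentration on the cube then gives an edit fraction $O(\varepsilon/y^2)$, averaged over the edges. We obtain $\varepsilon e^{-\Omega(y^2)}$ with the optimal leading term in the exponent, for every edge and at every sampling rate. Their inequality also covers higher-rank matrices, which we do not treat.

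In spirit, our theorem resembles the Moser–Tardos bound on how often each event is resampled [17], although here there is no dependency graph. Coupling one coordinate at a time goes back to Marton [18].

## 3 Background

Let $G=(V,E)$ be an unweighted graph on $n$ vertices. Its Laplacian is $L=\sum_e b_eb_e^T$, where $b_e$ is the signed incidence vector of $e$. Fix orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and fix $k$ with $\lambda_{k+1}>0$. Put
$$\mathcal T=\operatorname{span}(\mathbf v_{k+1},\dots,\mathbf v_n),\qquad L_{n-k}=\sum_{i>k}\lambda_i\mathbf v_i\mathbf v_i^T,\qquad \kappa=\lambda_n/\lambda_{k+1}.$$

**Uniform Sampling and Sparsification.** The sample $H\subseteq E$ contains each edge independently with probability $p$. For $F\subseteq E$, let $L_F=p^{-1}\sum_{e\in F}b_eb_e^T$. We call $F$ an *$(\varepsilon,k)$-sparsifier* if
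$$(1-\varepsilon)x^TLx\le x^TL_Fx\le(1+\varepsilon)x^TLx\qquad\text{for all }x\in\mathcal T.$$
This is the guarantee of [1, Theorem 4.8]. For connected $G$ and $k=1$, it is ordinary spectral sparsification.

**Effective Resistance.** The rank-$(n-k)$ resistance is $R^{n-k}(e)=b_e^TL_{n-k}^+b_e\le2/\lambda_{k+1}$. The *oversampling factor* is
$$D=\frac{p}{\max_eR^{n-k}(e)}\ \ge\ \frac{p\lambda_{k+1}}2.$$
Throughout, $0<\varepsilon\le1$ and
$$h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon,\qquad y=\varepsilon\sqrt D,\qquad \delta=\varepsilon\, e^{-h(\varepsilon)D+5y}.$$
We use the standard bounds $3\varepsilon^2/8\le h(\varepsilon)\le\varepsilon^2/2$.

**Structure Ratio.** For a partition $C_1,\dots,C_k$ of $V$, let $\mathbf C$ have columns $\mathbf 1_{C_i}/\sqrt{|C_i|}$. Set $\rho=\max_i|E(C_i,V\setminus C_i)|/|C_i|$ and $\Upsilon=\lambda_{k+1}/\rho$. For an optimal partition of a regular graph, this is the usual ratio $\Upsilon(k)$.

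**Mixed Characteristic Polynomials.** For symmetric $B$ and positive semidefinite (PSD) $K_1,\dots,K_l$, define
$$\mu[B;K_1,\dots,K_l](x)=\mathbb E\det\Big(xI-B-\sum_iY_i\Big).$$
Here the $Y_i$ are independent, finitely supported PSD matrices of rank at most one, with $\mathbb EY_i=K_i$. For such matrices, $\det(Z-Y)=\det Z-\operatorname{tr}(Y\operatorname{adj}Z)$. Hence the polynomial does not depend on the choice of the $Y_i$, and it is affine in each $K_i$. It is real-rooted by Theorem B.1, after shifting $B$ to be PSD and splitting it into rank-one terms.

## 4 Results

### 4.1 Repairing a Uniform Sample

**Theorem 4.1** (Main result). *Suppose $h(\varepsilon)D\ge5y$. There is a random set $H'\subseteq E$, defined jointly with $H$, such that $H'$ is an $(\varepsilon,k)$-sparsifier with probability one and*
$$\mathbb P(e\in H\triangle H')\le\delta p\qquad\text{for every }e\in E.$$

In particular, $\mathbb E|H\triangle H'|\le\delta\,\mathbb E|H|$. When $D$ is a large multiple of $\varepsilon^{-2}\log n$, this tends to zero, and we recover the usual high-probability guarantee.

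The theorem also describes the unedited sample. Let $S$ be the set of endpoints of edited edges. Then $\mathbb P(u\in S)\le\delta p\deg(u)$ for each vertex $u$, and $H$ itself satisfies the sparsifier inequalities for every $x\in\mathcal T$ that vanishes on $S$.

No clusterability assumption is needed. When clusters are present, the repaired graph retains them.

**Corollary 4.2** (Structure preservation). *In Theorem 4.1, let $\varepsilon<1$, and let $\widetilde{\mathbf V}_{n-k}$ hold the top $n-k$ eigenvectors of $L_{H'}$. For every partition into $k$ clusters,*
$$\mathbb E\,\big\|\widetilde{\mathbf V}_{n-k}^T\mathbf C\big\|_F^2\le\frac{1+\delta}{1-\varepsilon}\cdot\frac k\Upsilon.$$

This bound is in expectation. It uses $O(\kappa n/\varepsilon^2)$ edges and has no counterpart of the additive term $k\kappa\varepsilon/(1-\varepsilon)$ in [1, Theorem 4.3].

**Theorem 4.3** (Polynomial-time repair). *Suppose $h(\varepsilon)D\ge65y$, and fix edge costs $c_e\ge0$. Given $G$ and $H$, a randomized polynomial-time algorithm always outputs an $(\varepsilon,k)$-sparsifier $H'$, and*
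$$\mathbb E\sum_{e\in H\triangle H'}c_e\le\varepsilon\,e^{-h(\varepsilon)D+65y}\cdot p\sum_ec_e.$$

The expectation is over the sample and the algorithm. We treat eigendecomposition and semidefinite programming as exact polynomial-time primitives.

*Proof idea:* We reveal the edges one at a time and follow a mixed characteristic polynomial in which the unrevealed edges are slightly inflated. At the end, negative roots mean that we have a sparsifier. We bias each coin according to the barrier values of its two outcomes, so that no root ever reaches zero. Releasing the inflation of an edge lowers the expected barrier in proportion to this bias. A truncated barrier then bounds the total bias on any initial segment of edges by the length of that segment. Finally, a minimax argument over orderings gives a bound for each edge. The proofs are in Appendix A.

### 4.2 A Barrier for Rank-One Updates

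For a real vector $r$ and a nonnegative vector $v$ of the same length, write
$$|v|=\sum_iv_i,\qquad J_v=\operatorname{diag}(r)+\sqrt v\,\sqrt v^{\,T},$$
with entrywise square roots. The first lemma is a form of the usual residue description of interlacing. It reduces one step of the process to this family of matrices.

**Lemma 4.4** (One-step representation). *Write $P_K=\mu[B;K,K_1,\dots,K_l]$, and let $r$ list the roots of $P_0$. There is a map $K\mapsto w(K)$ from PSD matrices to nonnegative vectors, preserving nonnegative linear combinations, such that*
$$|w(K)|=\operatorname{tr}K,\qquad P_K(x)=\det(xI-J_{w(K)}).$$
*Consequently, adding a PSD matrix to $B$ cannot decrease the largest root of $\mu[B;K_1,\dots,K_l]$.*

We write $g[x,x']=(g(x)-g(x'))/(x-x')$ for a divided difference.

**Lemma 4.5** (Derivative formula). *Let $(x_l,q_l)$ be orthonormal eigenpairs of $J_v$, and put $\omega_l=\langle\sqrt v,q_l\rangle^2$, so that $\sum_l\omega_l=|v|$. If $v_i>0$ and $g$ is $C^1$ on an open interval containing $r_i$ and all $x_l$, then*
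$$\frac{\partial}{\partial v_i}\operatorname{tr}g(J_v)=g'(r_i)+\sum_{l:\ \omega_l>0}\omega_l\,g'[x_l,r_i].$$

For $x<0$, define
$$\psi(x)=-\log(1-e^x),\qquad N(x)=\psi'(x)=\frac1{e^{-x}-1}.$$
When all $r_i$ are negative, put $\Lambda(v)=\sum_iv_iN(r_i)$ and
$$\Phi(v)=\frac{\det(I-e^{J_v})}{\det(I-e^{J_0})}\quad\text{if }J_v\prec0,\qquad\Phi(v)=0\quad\text{otherwise}.$$

**Lemma 4.6** (Barrier inequalities). *Let $v,v'\ge0$, $\tau=|v|>0$ and $p\in[0,1]$. Then:*

*(a) $1-\frac{e^\tau-1}{\tau}\Lambda(v)\le\Phi(v)\le1$.*

*(b) $\Phi(\beta v)\le p+(1-p)\Phi(v)$ whenever $\beta\ge1-p+p\tau/2$.*

*(c) If $\Phi(v+v')>0$, then $\Phi(v+v')\le\Phi(v)-\Lambda(v')$.*

### 4.3 Matrix Chernoff as a Coupling

These lemmas lead to the following statement, of which Theorem 4.1 is a special case.

**Theorem 4.7** (Chernoff coupling). *Let $A_i=a_ia_i^T$ for $i=1,\dots,m$, with $a_i\in\mathbb R^d$ and $\|a_i\|\le1$. Let $\xi_i$ be independent Bernoulli variables with means $p_i>0$. Suppose $\sum_ip_iA_i\preceq DI$ and $h(\varepsilon)D\ge5y$. Then there is a random $z\in\{0,1\}^m$, defined jointly with $\xi$, such that*
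$$\Big\|\sum_i(z_i-p_i)A_i\Big\|<\varepsilon D\quad\text{almost surely},\qquad\mathbb P(z_i\ne\xi_i)\le\delta p_i\quad\text{for every }i.$$

For example, take any weighted graph with edge weights $W_e$ and ordinary effective resistances $R_e$. Sample with $p_e=\min(1,DW_eR_e)$ and give each sampled edge weight $W_e/p_e$. Apply the theorem to $a_e=\sqrt{DW_e/p_e}\,L^{+/2}b_e$ over the edges with $p_e<1$. The sample has at most $Dn$ edges in expectation, and it becomes a $(1\pm\varepsilon)$ spectral sparsifier after at most $\delta Dn$ expected edits.

## 5 Lower Bounds

We test Theorem 4.1 against two lower bounds. The first shows that both the exponent $h(\varepsilon)D$ and the prefactor $\varepsilon$ are correct, even for graphs with $\rho=0$.

**Theorem 5.1** (Worst case). *There is an absolute constant $c>0$ with the following property. For all $k,\varepsilon,D$ with $y\ge10$, there are a simple graph and a rate $p$ with oversampling factor $D$ such that every coupling of $H$ with an $(\varepsilon,k)$-sparsifier $H'$ satisfies*
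$$\max_e\mathbb P(e\in H\triangle H')\ge c\,p\,\varepsilon\,y^{-3}e^{-h(\varepsilon)D}.$$

Thus the best possible $\delta$ in Theorem 4.1 is $\varepsilon\exp(-h(\varepsilon)D+O(\varepsilon\sqrt D))$. The second bound applies to every graph.

**Theorem 5.2** (Every graph). *Let $\varepsilon\le1/4$, $t\ge2$ and $p=t/(\varepsilon^2\lambda_{k+1})\le1/2$. Every coupling of $H$ with an $(\varepsilon,k)$-sparsifier $H'$ satisfies*
$$\mathbb E|H\triangle H'|\ge\frac\varepsilon2(n-2k)e^{-36\kappa t}-k.$$

Fix $\varepsilon$, a bound on $\kappa$ and a sufficiently large $t$, and let $n\to\infty$ with $k=o(n)$. On every graph in this range, the optimal expected number of edits is therefore $ne^{-\Theta(t)}$.

## 6 Conclusion and Future Work

A uniform sample of linear size agrees with an equally weighted sparsifier on all but an exponentially small fraction of its edges, and we have identified the worst-case exponent. For an individual graph, our bounds leave a factor $O(\kappa)$ in the exponent. We also do not know whether the term $O(\varepsilon\sqrt D)$ is necessary. Finally, our algorithm reads all of $G$ and solves a semidefinite program, so it does not speed up spectral clustering. It would be useful to find a repair that examines only the sample and a few further edges.

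## Appendix A: Proofs

### A.1 Proof of Lemma 4.4

The real rational function $g_K=1-P_K/P_0$ is linear in $K$. Comparing the top two coefficients gives $g_K(x)=\operatorname{tr}K/x+O(x^{-2})$ at infinity.

First let $K$ be PSD of rank one. For every real $s$, the polynomial
$$P_0\cdot(1-sg_K)=\mu[B+sK;K_1,\dots,K_l]$$
is real-rooted. Hence $g_K$ takes no nonzero real value on the open upper half-plane. The image of that half-plane is open and connected, so it avoids the real axis and lies on one side of it. The expansion at infinity shows that $\operatorname{Im}g_K<0$ there.

A multiple pole or a negative residue would produce a positive imaginary part nearby. Therefore
$$g_K(x)=\sum_i\frac{w_i(K)}{x-r_i},\qquad w_i(K)\ge0,\qquad\sum_iw_i(K)=\operatorname{tr}K,$$
where the residue at a repeated root is split equally among its copies. By linearity, this extends to all PSD $K$. The matrix determinant lemma gives $P_0(1-g_K)=\det(xI-J_{w(K)})$.

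For the last claim, add the PSD matrix one rank-one term at a time and use $J_w\succeq J_0$. ∎

### A.2 Proof of Lemma 4.5

Put $u=\sqrt v$. Since $\partial J_v/\partial v_i=(e_iu^T+ue_i^T)/(2u_i)$, the derivative equals
$$\frac{e_i^Tg'(J_v)u}{u_i}=g'(r_i)+\frac1{u_i}\sum_l\big(g'(x_l)-g'(r_i)\big)\,q_l(i)\langle q_l,u\rangle.$$
The eigenvalue equation reads $(x_l-r_i)q_l(i)=u_i\langle q_l,u\rangle$. If $\omega_l>0$, it forces $x_l\ne r_i$. Substituting for $q_l(i)$ gives the formula. ∎

### A.3 Proof of Lemma 4.6

For $x,x'<0$,
$$N[x,x']=N(x)N(x')\,\frac{e^{-x'}-e^{-x}}{x-x'}.$$
The fraction is the average of $e^{-s}$ between $x$ and $x'$, so it lies between $1$ and $(e^{-x}+e^{-x'})/2$. Using $e^{-x}=1+1/N(x)$, we obtain
$$N(x)N(x')\le N[x,x']\le N(x)N(x')+\tfrac12\big(N(x)+N(x')\big).\tag{1}$$
This extends to $x=x'$ by continuity.

Let $f(s)=\Phi(sv/\tau)$ and $u=\sqrt{v/\tau}$, so that $J_{sv/\tau}=J_0+suu^T$ and $\|u\|=1$. The function $f$ is continuous and nonincreasing. It is positive on an interval $[0,s^*)$ and zero afterwards.

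On that interval put $\phi=-\log f$. Let $x_l$ be the eigenvalues of $J_0+suu^T$, and let $\hat\omega_l$ be the squared coordinates of $u$ in its eigenbasis. The standard derivative formulas for trace functions give
$$\phi'=\sum_l\hat\omega_lN(x_l),\qquad\phi''=\sum_{l,l'}\hat\omega_l\hat\omega_{l'}N[x_l,x_{l'}].$$
By (1), $(\phi')^2\le\phi''\le(\phi')^2+\phi'$. Since $f'=-\phi'f$ and $f''=((\phi')^2-\phi'')f$, this says
$$f'\le f''\le0.\tag{2}$$
Thus, on $[0,s^*)$, $f$ is concave in $s$ and convex as a function of $e^s$. Because it decreases continuously to zero, it is convex as a function of $e^s$ for all $s\ge0$.

**(a)** We have $f(0)=1$ and $f'(0)=-\Lambda(v)/\tau$. The tangent line at $e^s=1$ gives the lower bound, and monotonicity gives the upper bound.

**(b)** Convexity in $e^s$ gives $p+(1-p)f(\tau)\ge f\big(\log(p+(1-p)e^\tau)\big)$. Moreover,
$$\log(p+(1-p)e^\tau)\le\tau-p(1-e^{-\tau})\le\tau(1-p+p\tau/2)\le\beta\tau.$$
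The claim follows because $f$ is nonincreasing.

**(c)** Consider any $v\ne0$ with $\Phi(v)>0$, and use the notation of Lemma 4.5. Concavity in (2) gives
$$1=f(0)\le f(\tau)-\tau f'(\tau)=\Phi(v)\Big(1+\sum_l\omega_lN(x_l)\Big).$$
For $v_i>0$, Lemma 4.5 with $g=\psi$ and the lower bound in (1) therefore give
$$-\frac{\partial\Phi}{\partial v_i}(v)\ge\Phi(v)N(r_i)\Big(1+\sum_l\omega_lN(x_l)\Big)\ge N(r_i).$$
The set where $\Phi>0$ is $\{v\ge0:\sum_iv_i/|r_i|<1\}$. If it contains $v+v'$, it contains the segment from $v$ to $v+v'$. Integrating along this segment proves (c). ∎

### A.4 Proof of Theorem 4.7

We may discard indices with $a_i=0$, setting $z_i=\xi_i$ for them.

**Step 1: Parameters.** The hypothesis and $h(\varepsilon)\le\varepsilon^2/2$ give $y\ge10$. Set
$$\theta=\log(1+\varepsilon),\qquad\gamma_0=\frac\varepsilon\theta-1,\qquad\eta=\frac\varepsilon{y^2},\qquad\gamma=\gamma_0+\eta,$$
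$$x_0=-h(\varepsilon)D+4.2y\le-0.8y,\qquad\nu=N(x_0).$$
For $0<\theta\le\log2$, the ratio $\gamma_0/\theta=(e^\theta-1-\theta)/\theta^2$ lies in $[0.5,0.64]$, and $\theta\le\varepsilon\le1.45\theta$. Hence
$$\frac\theta2\le\gamma_0\le\gamma\le\frac{2\theta}3\le\frac12,\qquad\nu y^2\le\frac{y^2}{e^{0.8y}-1}\le0.04.\tag{3}$$

Following the doubling construction of [7], put
$$U_i=\theta(A_i\oplus0),\qquad U_i'=\theta(0\oplus A_i),\qquad X_i(s)=sU_i+(1-s)U_i'.$$
Define the inflated means
$$K_i=X_i(p_i)+\gamma p_i(U_i+U_i')=\alpha_iU_i+\beta_iU_i',$$
where $\alpha_i=(1+\gamma)p_i$ and $\beta_i=1-p_i+\gamma p_i\in(0,1]$. Let $B=-\theta\varepsilon DI-\sum_iX_i(p_i)$. Once $z_1,\dots,z_j$ are chosen, put
$$\mu_j=\mu\Big[B+\sum_{i\le j}X_i(z_i);\,K_{j+1},\dots,K_m\Big].$$
With $M=\sum_i(z_i-p_i)A_i$, the last polynomial $\mu_m$ is the characteristic polynomial of $\theta\big((M-\varepsilon DI)\oplus(-M-\varepsilon DI)\big)$. So $\|M\|<\varepsilon D$ if all roots of $\mu_m$ are negative.

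**Step 2: All roots of $\mu_0$ are at most $x_0$.** Let $Y_i$ equal $(\alpha_i+\beta_i)U_i$ with probability $\alpha_i/(\alpha_i+\beta_i)$, and $(\alpha_i+\beta_i)U_i'$ otherwise. Then $Y_i-K_i=\zeta_i(U_i-U_i')$, where $\zeta_i\in\{\beta_i,-\alpha_i\}$ has mean zero and variance $\alpha_i\beta_i\le(1+\gamma)p_i$. Therefore
$$\mu\Big[-\sum_iK_i;K_1,\dots,K_m\Big](x)=\mathbb E\det\Big(x^2I-\Big(\theta\sum_i\zeta_iA_i\Big)^2\Big).$$
Since $A_i^2\preceq A_i$, Theorem B.2 bounds its largest root by
$$4\theta\sqrt{(1+\gamma)D}\le4y\sqrt{1+\eta}\le4.1y.$$
Also $B+\sum_iK_i\preceq\theta(\gamma-\varepsilon)DI$, and
$$\theta(\gamma-\varepsilon)D=-h(\varepsilon)D+\theta/\varepsilon\le-h(\varepsilon)D+0.1y.$$
The monotonicity in Lemma 4.4 proves the claim.

**Step 3: Choosing one coordinate.** Suppose all roots of $\mu_{j-1}$ are negative, and abbreviate $p=p_j$, $\alpha=\alpha_j$, $\beta=\beta_j$. Apply Lemma 4.4 to the argument $K_j$ of $\mu_{j-1}$. Put $w=w(U_j)$, $w'=w(U_j')$ and $\bar w=\alpha w+\beta w'$. Then $0<|w|=|w'|\le\theta$.

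The polynomial $\mu_{j-1}$ is the characteristic polynomial of $J_{\bar w}$. The polynomial $\mu_j$ is that of $J_w$ if $z_j=1$, and that of $J_{w'}$ if $z_j=0$. Since $J_0\preceq J_{\bar w}\prec0$, the function $\Phi$ is defined and $\Phi(\bar w)>0$.

Let $\bar\Phi=p\Phi(w)+(1-p)\Phi(w')$. Apply Lemma 4.6(c) at the point $(1-p+\gamma_0p)w'$ with increment $\alpha w+\eta pw'$, then (b), and then (a):
$$\begin{aligned}\Phi(\bar w)&\le p+(1-p)\Phi(w')-p(1+\gamma_0)\Lambda(w)-\eta p\Lambda(w+w')\\&\le\bar\Phi-\eta p\Lambda(w+w').\end{aligned}\tag{4}$$
Here we used $\tau/2\le\gamma_0$ and $(e^\tau-1)/\tau\le\varepsilon/\theta=1+\gamma_0$ for $\tau\le\theta$. In particular, $\bar\Phi>0$.

Choose $z_j=1$ with conditional probability
$$\pi=p\,\Phi(w)/\bar\Phi.$$
Generate $z_j$ and $\xi_j$ by comparing one fresh uniform variable with $\pi$ and $p$, respectively. Then the $\xi_j$ have the required product law, and $z_j\ne\xi_j$ with conditional probability $|\pi-p|$. An outcome with $\Phi=0$ has probability zero, so the roots stay negative. This already gives $\|M\|<\varepsilon D$ almost surely.

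**Step 4: The barrier pays for the bias.** By Lemma 4.6(a),
$$|\pi-p|=\frac{p(1-p)\,|\Phi(w)-\Phi(w')|}{\bar\Phi}\le\frac\varepsilon\theta\cdot\frac{p\,\Lambda(w+w')}{\bar\Phi}.\tag{5}$$
Let $\Psi_j$ be the sum of $\psi$ over the roots of $\mu_j$. Write $\mathbb E_j$ for expectation given the first $j-1$ steps, and let $\hat w\in\{w,w'\}$ be the chosen vector. The definition of $\pi$ gives $\mathbb E_j[1/\Phi(\hat w)]\le1/\bar\Phi$. By Jensen's inequality, (4) and (5),
$$\mathbb E_j[\Psi_j-\Psi_{j-1}]=\mathbb E_j\log\frac{\Phi(\bar w)}{\Phi(\hat w)}\le\log\frac{\Phi(\bar w)}{\bar\Phi}\le-\frac\theta{y^2}\,|\pi-p|.\tag{6}$$

**Step 5: Removing the dimension.** Let $\chi:\mathbb R\to\mathbb R$ agree with $\psi$ on $(-\infty,x_0]$ and continue along the tangent line at $x_0$. Then $\chi\le\psi$ on $(-\infty,0)$ and $0\le\chi'\le\nu$. Since $N'=N(1+N)$, the function $\chi'$ is nondecreasing with Lipschitz constant $\nu(1+\nu)$.

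Let $\Xi_j$ be the sum of $\chi$ over the roots of $\mu_j$. For the current step, define
$$T(v)=\operatorname{tr}\chi(J_v)-\operatorname{tr}\chi(J_0),\qquad\ell(v)=\sum_i\chi'(r_i)v_i,\qquad Q=T-\ell.$$
In passing from $J_0$ to $J_v$, no ordered eigenvalue decreases, and their sum grows by $|v|$. Hence $0\le T(v)\le\nu|v|$. Also $0\le\ell(v)\le\nu|v|$. By Lemma 4.5, the partial derivatives of $Q$ at $v$ lie in $[0,\nu(1+\nu)|v|]$. Consequently $Q(0)=0$ and
$$0\le Q(v+v')-Q(v)\le\nu(1+\nu)\,|v+v'|\,|v'|.$$

Use $\bar w=pw+(1-p)w'+\gamma p(w+w')\le\alpha w+w'$, together with $\alpha\le3p/2$ and (3). This gives
$$\begin{aligned}T(\bar w)-pT(w)-(1-p)T(w')&\le\gamma p\,\ell(w+w')+p\,Q(w')+\big[Q(\alpha w+w')-Q(w')\big]\\&\le\Big(\tfrac43+(1+\nu)+\tfrac{15}4(1+\nu)\Big)\nu\theta^2p\\&\le7\nu\theta^2p.\end{aligned}$$
Replacing the weights $(p,1-p)$ by $(\pi,1-\pi)$ changes the left side by at most $\nu\theta|\pi-p|$. Thus
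$$\mathbb E_j[\Xi_{j-1}-\Xi_j]\le7\nu\theta^2p+\nu\theta|\pi-p|.\tag{7}$$

The process $\Psi_j-\Xi_j$ is nonnegative, and it starts at zero by Step 2. Add (6) and (7), take expectations, and sum over the first $j$ steps:
$$\theta\big(y^{-2}-\nu\big)\sum_{i\le j}\mathbb P(z_i\ne\xi_i)\le7\nu\theta^2\sum_{i\le j}p_i.$$
We have $\nu=(1+\nu)e^{x_0}$, and $8y^2\le e^{0.8y}$ for $y\ge10$. Together with (3), these give
$$\frac{7\nu\theta y^2}{1-\nu y^2}\le8\varepsilon y^2e^{x_0}\le\varepsilon e^{x_0+0.8y}=\delta.$$
We conclude that
$$\sum_{i\le j}\mathbb P(z_i\ne\xi_i)\le\delta\sum_{i\le j}p_i\qquad\text{for every }j.\tag{8}$$

**Step 6: From initial segments to single indices.** The construction works for any ordering $\sigma$ of the indices. Let $E_i(\sigma)=\mathbb P_\sigma(z_i\ne\xi_i)/p_i$.

Given a probability vector $c$, choose $\sigma$ so that $c_i/p_i$ is nonincreasing. This sequence is then a nonnegative combination of indicators of initial segments. The same combination of the inequalities (8) gives
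$$\sum_ic_iE_i(\sigma)\le\delta\sum_ic_i=\delta.$$
By von Neumann's minimax theorem, some distribution on orderings satisfies $\mathbb E_\sigma E_i(\sigma)\le\delta$ for all $i$. Draw $\sigma$ from it, independently of $\xi$, and run the construction. ∎

### A.5 Proofs of Theorem 4.1, Theorem 1.1 and Corollary 4.2

Set $a_e=\sqrt{D/p}\,L_{n-k}^{+/2}b_e\in\mathcal T$ and $A_e=a_ea_e^T$. Then $\|a_e\|\le1$ and $\sum_epA_e=DI_{\mathcal T}$. For $F=\{e:z_e=1\}$,
$$\sum_e(z_e-p)A_e=D\,L_{n-k}^{+/2}(L_F-L)L_{n-k}^{+/2}.$$
So $F$ is an $(\varepsilon,k)$-sparsifier exactly when this matrix has norm at most $\varepsilon D$. Theorem 4.1 now follows from Theorem 4.7.

In Theorem 1.1, $y^2\ge t/2\ge1600$. Hence $5y\le y^2/8$, while $h(\varepsilon)D\ge3y^2/8$. It follows that $\delta\le\varepsilon e^{-y^2/4}\le\varepsilon e^{-t/8}$. The size bound follows from $2|E|=\operatorname{tr}L\le n\lambda_n$.

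For the corollary, the Courant–Fischer theorem gives $\lambda_{k+1}(L_{H'})\ge(1-\varepsilon)\lambda_{k+1}$. As in [2, 3],
$$(1-\varepsilon)\lambda_{k+1}\big\|\widetilde{\mathbf V}_{n-k}^T\mathbf C\big\|_F^2\le\operatorname{tr}(\mathbf C^TL_{H'}\mathbf C).$$
Every edge lies in $H'$ with probability at most $(1+\delta)p$, so $\mathbb EL_{H'}\preceq(1+\delta)L$. Finally, $\operatorname{tr}(\mathbf C^TL\mathbf C)\le k\rho$. ∎

### A.6 Proof of Theorem 4.3

The hypothesis gives $\sqrt D\ge y\ge130$. Put $\varepsilon'=\varepsilon-60/\sqrt D>0$. Since $h'(s)=\log(1+s)\le s$,
$$h(\varepsilon')D\ge h(\varepsilon)D-60y\ge5\varepsilon'\sqrt D.$$
Let $\xi$ be the indicator vector of $H$, and take $A_e$ as in Section A.5. Solve the semidefinite program
$$\min_{x\in[0,1]^E}\ \sum_ec_e|x_e-\xi_e|\qquad\text{subject to}\qquad\Big\|\sum_e(x_e-p)A_e\Big\|\le\varepsilon'D.$$
By Theorem 4.1 at accuracy $\varepsilon'$, its expected value is at most $\varepsilon e^{-h(\varepsilon)D+65y}\,p\sum_ec_e$.

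We round $x$ one binary digit at a time, as in [19]. Let $l=\lceil\log_2|E|\rceil$. First round each coordinate, without bias, to an adjacent multiple of $2^{-l}$. This changes $\sum_ex_eA_e$ by at most $1$ in norm.

For $j=l,\dots,1$, let $S_j$ be the set of edges for which $x_e$ is an odd multiple of $2^{-j}$. Sign the matrices $(A_e)_{e\in S_j}$ by Theorem B.3, and multiply all the signs by one fair random sign. Add $2^{-j}$ times the resulting sign to each $x_e$ with $e\in S_j$. The coordinates remain in $[0,1]$, become multiples of $2^{-j+1}$ and keep their expectations.

Initially $\sum_ex_eA_e\preceq2DI$. As long as the accumulated change has norm at most $D$,
$$\sum_{e\in S_j}A_e^2\preceq2^j\sum_ex_eA_e\preceq3\cdot2^jDI,$$
so round $j$ changes the sum by at most $14\sqrt{3D}\,2^{-j/2}$. By induction, the total change is at most
$$1+14\sqrt3\,(1+\sqrt2)\sqrt D\le60\sqrt D\le D.$$
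The final vector $z\in\{0,1\}^E$ therefore has deviation at most $\varepsilon'D+60\sqrt D=\varepsilon D$. Since $\xi_e\in\{0,1\}$ and the rounding is unbiased, the expected cost of $z$ given $H$ equals the value of the program. ∎

### A.7 Proof of Theorem 5.1

Join two cliques of size $\Delta^2$ by a matching $\mathcal M$ of $\Delta$ edges, and let $G$ consist of $k$ disjoint copies of this graph. Then $\mathcal T$ is the range of $L$, and $R^{n-k}$ is the ordinary effective resistance.

A clique edge has resistance at most $2/\Delta^2$. A matching edge has resistance at least $1/\Delta$, as we see by contracting the cliques. For an upper bound, route a unit flow evenly over the matching. This uses energy $1/\Delta$ on the matching and at most $1/\Delta^2$ in each clique. So the rate $p=D\max_eR^{n-k}(e)$ satisfies $p\Delta\to D$ as $\Delta\to\infty$.

The vector equal to $+1$ on one clique, $-1$ on its partner and $0$ elsewhere lies in $\mathcal T$. Testing it gives $|H'\cap\mathcal M|\le(1+\varepsilon)p\Delta$. Hence
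$$\max_e\frac{\mathbb P(e\in H\triangle H')}p\ge\frac{\mathbb E\big(|H\cap\mathcal M|-(1+\varepsilon)p\Delta\big)_+}{p\Delta}.$$
As $\Delta\to\infty$, the right side tends to $\mathbb E(X-(1+\varepsilon)D)_+/D$, where $X$ is Poisson with mean $D$.

There are at least $1/\varepsilon$ integers $j=(1+\varepsilon)D+s$ with $1/\varepsilon\le s\le3/\varepsilon$. For each of them, $s/D\le\varepsilon$ and $j\le3D$. The bound $j!\le e\sqrt j\,(j/e)^j$ and the inequality $h'\le2\varepsilon$ on $[\varepsilon,2\varepsilon]$ give
$$\mathbb P(X=j)\ge\frac{e^{-Dh(\varepsilon+s/D)}}{e\sqrt j}\ge\frac{e^{-h(\varepsilon)D-7}}{\sqrt{3D}}.$$
The limit is therefore at least
$$\frac{e^{-h(\varepsilon)D-7}}{\sqrt3\,\varepsilon^2D^{3/2}}=\frac{e^{-7}}{\sqrt3}\,\varepsilon\,y^{-3}e^{-h(\varepsilon)D}.$$
Taking $\Delta$ large proves the theorem with $c=e^{-7}/2$. ∎

### A.8 Proof of Theorem 5.2

Let $\Pi$ be the projection onto $\mathcal T^\perp$. We have $\deg(u)\ge\lambda_{k+1}(1-\Pi_{uu})$ and $\operatorname{tr}\Pi=k$. So at least $n-2k$ vertices satisfy $\lambda_{k+1}/2\le\deg(u)\le\lambda_n$. Let $S$ consist of those among them whose degree in $H$ is at most $(1-2\varepsilon)p\deg(u)$. Theorem B.4 gives
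$$\mathbb E|S|\ge(n-2k)e^{-36\kappa t}.$$

Put $Z=L_H-(1-\varepsilon)L$. Take its principal submatrix on $S$, and divide row and column $u$ by $\sqrt{\deg(u)}$. The result has trace at most $-\varepsilon|S|$. Its eigenvalues are at least $-2$, because $Z\succeq-L\succeq-2\operatorname{diag}(\deg)$. Hence $Z$ has at least $\varepsilon|S|/2$ negative eigenvalues.

On the other hand, $x^TZx\ge0$ whenever $x\in\mathcal T$ and $b_e^Tx=0$ for all $e\in H\triangle H'$. These vectors form a subspace of codimension at most $k+|H\triangle H'|$. Therefore $|H\triangle H'|\ge\varepsilon|S|/2-k$, and taking expectations completes the proof. ∎

## Appendix B: Useful Theorems

**Theorem B.1** ([7, Theorem 4.1 and Corollary 4.4]). *If $Y_1,\dots,Y_m$ are independent, finitely supported PSD matrices of rank at most one, then $\mathbb E\det(xI-\sum_iY_i)$ is real-rooted.*

**Theorem B.2** ([8, Proposition 5.4 of the arXiv version], rescaled). *Let $\zeta_i$ be independent, finitely supported real random variables of mean zero. Let $A_i$ be rank-one PSD matrices with $\sum_i\operatorname{Var}(\zeta_i)A_i^2\preceq s^2I$. Then the largest root of $\mathbb E\det\big(x^2I-(\sum_i\zeta_iA_i)^2\big)$ is at most $4s$.*

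**Theorem B.3** ([10]). *Given rational Hermitian matrices $A_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $s_i$ with $\|\sum_is_iA_i\|\le13\|\sum_iA_i^2\|^{1/2}$.*

For $m$ real vectors in $\mathbb R^d$, we use this with constant $14$. To do so, scale the longest vector to unit length and round all entries to $O(\log(md))$ bits.

**Theorem B.4** (Reverse Chernoff bound [20]). *Let $X$ be binomial with parameters $l$ and $p\le1/2$. If $0<s\le1/2$ and $s^2pl\ge3$, then $\mathbb P(X\le(1-s)pl)\ge e^{-9s^2pl}$.*
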